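# ON THE WORST-CASE AND LIMITING ANGLES OF THE PRIMAL-DUAL AFFINE-SCALING DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lara, Gonzaga and Tunçel bounded the angle between the affine-scaling direction and the objective vector, and asked for a primal-dual analogue. We give one for linear programs with strictly feasible primal and dual and nonconstant objectives, together with examples that show how far it can be improved. Their minimum over all bases can be replaced by a minimum over feasible bases. For the primal component of the direction, this is the exact worst case over right-hand sides. For a fixed instance, the worst unnormalized cosine agrees, within a factor $\sqrt{2n}\,\bar\chi(A)$, with a level-set version of Ye's smallest large variable measure. Ye's measure and $\bar\chi(A)$ alone give no global bound. They do give a bound as the duality gap vanishes, without any centrality assumption, and this bound is sharp up to an absolute constant. We also give a counterexample to the limit theorem of Lara, Gonzaga and Tunçel, which is stated for scalings that need not be feasible points.

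**Keywords:** Primal-dual affine-scaling direction, linear programming, complexity measures, interior-point methods

**AMS Subject Classification:** 90C05, 90C51, 90C31

# 1 Introduction

We work with the pair of linear programming problems

$$
\begin{array}{lll}
(P) & \min\{c^Tx : x\in\mathcal P\}, & \mathcal P:=\{x\ge0 : Ax=b\},\\[2pt]
(D) & \min\{\bar x^Ts : s\in\mathcal S\}, & \mathcal S:=\{s\ge0 : s\in c+\mathcal R(A^T)\},
\end{array}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $A\bar x=b$. Here $\mathcal R$ denotes the range and $\mathcal N$ the null space. We assume throughout that $\mathcal P$ and $\mathcal S$ contain positive vectors, so both optimal sets are nonempty and bounded. We also assume $b\ne0$ and $c\notin\mathcal R(A^T)$, so neither objective is constant. Norms are Euclidean unless marked otherwise.

For $d>0$ and $D:=\mathrm{Diag}(d)$, the primal affine-scaling direction $u(d)$ minimizes $-c^Tu+\frac12\|D^{-1}u\|^2$ over $\mathcal N(A)$. Tseng and Luo [11] proved that

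$$\tau_c:=\inf_{d>0}\frac{c^Tu(d)}{\|u(d)\|}$$

is positive. Lara, Gonzaga and Tunçel [4] expressed $\tau_c$ as a minimum over the minimal linear dependencies of $A$ with positive cost. They bounded it using the condition measure $\bar\chi(A)$ and the least positive entry of a basic dual solution, feasible or not. They also stated a bound near the optimal face in terms of Ye's measure $\sigma$ [13]. They closed by asking for an analysis of this kind for the primal-dual direction.

That direction [6] is $-(u,v)$, where, at a strictly feasible pair $(x,s)$,

$$u\in\mathcal N(A),\qquad v\in\mathcal R(A^T),\qquad s_ju_j+x_jv_j=x_js_j\quad(j=1,\dots,n).\tag{1}$$

The inner product of $(u,v)$ with the objective vector $(c,\bar x)$ is the duality gap $g:=x^Ts$. The counterparts of $\tau_c$ are therefore

$$\pi:=\inf\frac{g}{\|(u,v)\|},\qquad \pi_c:=\inf\frac g{\|u\|},\qquad \pi_b:=\inf\frac g{\|v\|},$$

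with infima over all strictly feasible pairs. A step of size $\alpha$ lowers the gap by $\alpha g$. Hence any strictly feasible run of the primal-dual affine-scaling algorithm has total length at most its initial gap divided by $\pi$.

Every quantity with subscript $c$ has a mirror image with subscript $b$, obtained by exchanging $(P)$ and $(D)$; see the Appendix.

Two kinds of bounds on $g/\|(u,v)\|$ follow from earlier work. Since $u$ and $v$ are themselves affine-scaling directions, [4, 11] give $\pi\ge\min\{\tau_c,\tau_b\}$. This bound can be ruined by a single infeasible basis. The local analyses of Ye, Güler, Tapia and Zhang [14] and of Mehrotra [5] show that $\|(u,v)\|=O(g)$ in a neighbourhood of the central path, with constants that depend on the neighbourhood.

Sections 2 and 3 collect the tools. In Section 4 we show that only feasible bases matter, and compute the infimum of $\pi_c$ over $b$ exactly (Theorem 4.2). In Section 5 we determine $\pi$ for each instance within a factor $\sqrt{2n}\,\bar\chi(A)$ (Theorem 5.1). We then find the sharp dependence on centrality of a bound in terms of $\sigma$ (Theorem 5.2). Finally, we show that this dependence disappears in the limit (Theorem 5.3), and that the limiting bound is sharp (Theorem 5.4). In contrast, the limit theorem of [4] fails as stated (Example 5.2).

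# 2 Oblique projections, bases and $\bar\chi(A)$

For $d>0$, let $Q_dz$ be the minimizer of $\|D^{-1}(w-z)\|$ over $w\in\mathcal N(A)$.

A *basis* is a set $J$ of $m$ indices such that $A_J$ is nonsingular. For $j\notin J$, let $w^{(J,j)}$ be the vector in $\mathcal N(A)$ that has $j$th entry $1$ and is supported in $J\cup\{j\}$. Let $W_J$ be the matrix with these columns. The basic dual solution $s^J:=c-A^TA_J^{-T}c_J$ satisfies $s^J_j=c^Tw^{(J,j)}$.

The vertices of $\mathcal S$ are the vectors $s^J$ that are nonnegative. Equivalently, they are the points of $\mathcal S$ whose zero entries index columns of $A$ of rank $m$.

A nonzero $w\in\mathcal N(A)$ is *minimal* if its support is minimal under inclusion. If $w$ is minimal and $w_j\neq0$, then $w/w_j=w^{(J,j)}$ for some basis $J$. We say that $w$ *conforms* to $z$ if $w_jz_j>0$ whenever $w_j\ne0$.

We write $\bar\chi:=\bar\chi(A)=\max_J\|A_J^{-1}A\|$ and use the following known facts.

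**Lemma 2.1**

*(a) $\sup_{d>0}\|Q_d\|=\max_J\|W_J\|=\bar\chi$.*

*(b) If the rows of $Z$ form a basis of $\mathcal N(A)$, then $\bar\chi(Z)=\bar\chi(A)$.*

*(c) Every nonzero $z\in\mathcal N(A)$ is a sum of minimal vectors that conform to $z$.*

**Proof.** Part (b) is due to Gonzaga and Lara [3]. Part (a) follows by applying to $Z$ the description of $\bar\chi$ as the supremum of the norms of oblique projections. See [8, 9, 10, 12] and the summary in [4, Lemma 2.2]. Part (c) is in Rockafellar [7]. □

# 3 The primal-dual affine-scaling direction

As in [4], let $\hat W_P$ be the finite set of minimal vectors $w$ with $\|w\|=1$ and $c^Tw>0$. Theorem 4.2 of [4] states that $\tau_c=\min\{c^Tw:w\in\hat W_P\}$.

Parts (a) and (b) below are standard. Part (c) is [4, Theorem 4.1] with a sign condition added.

**Lemma 3.1** *Let $(x,s)$ be strictly feasible, let $d_j:=\sqrt{x_j/s_j}$, and let $(u,v)$ solve (1). Then:*

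*(a) $z^TD^{-2}u=c^Tz$ for every $z\in\mathcal N(A)$. Hence $u=u(d)\ne0$, and $u=Q_dD^2s'$ for every $s'\in\mathcal S$.*

*(b) $c^Tu=\|D^{-1}u\|^2$, $\ \bar x^Tv=\|Dv\|^2$, and $c^Tu+\bar x^Tv=g$.*

*(c) $u$ is a positive combination of elements of $\hat W_P$ that conform to $u$.*

**Proof.** By (1), $D^{-2}u=s-v\in c+\mathcal R(A^T)$. This is the optimality condition both for $u(d)$ and for $Q_dD^2s'$. It excludes $u=0$, because $c\notin\mathcal R(A^T)$. This proves (a).

Taking $z=u$ gives the first identity of (b), and the second is its mirror image. For the third, sum (1) over $j$ and use $s^Tu=c^Tu$ and $x^Tv=\bar x^Tv$.

If a minimal vector $w$ conforms to $u$, then $c^Tw=w^TD^{-2}u>0$. So (c) follows from Lemma 2.1(c). □

# 4 Minimal linear dependencies and feasible bases

Let $\mathcal E$ be the set of pairs $(J,j)$ such that $J$ is a basis, $s^J\ge0$ and $s^J_j>0$. Define

$$\theta_c:=\min_{(J,j)\in\mathcal E}\frac{s^J_j}{\|w^{(J,j)}\|},\qquad \xi_c:=\min_{(J,j)\in\mathcal E}s^J_j,\qquad \Omega:=\mathrm{conv}\left\{\pm\frac{w^{(J,j)}}{s^J_j}:(J,j)\in\mathcal E\right\}.$$

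These depend only on $A$ and $c$. By Lemma 2.1(a), $\theta_c\ge\xi_c/\bar\chi$. Also $\theta_c\ge\tau_c$, since $\theta_c$ is the minimum of $c^Tw$ over a subset of $\hat W_P$.

The polytope $\Omega$ takes over the role that the cone generated by $\hat W_P$ has in [4].

**Theorem 4.1**

*(a) At every strictly feasible pair, $u\in\sqrt{g\,c^Tu}\;\Omega$.*

*(b) For each $(J,j)\in\mathcal E$, there is a sequence of right-hand sides and corresponding strictly feasible pairs along which $u/g\to w^{(J,j)}/s^J_j$.*

**Proof.** For (a), we first show that

$$w\in(s^T|w|)\,\Omega\qquad\text{for all }w\in\hat W_P,\ s\in\mathcal S,\tag{2}$$

where $|w|$ is the vector of absolute values.

The function $s\mapsto s^T|w|$ attains its minimum over $\mathcal S$ at a vertex $\hat s$. Let $I$ be the zero set of $\hat s$. Since $\hat s^Tw=c^Tw>0$, the set $I\cap\mathrm{supp}(w)$ is a proper subset of $\mathrm{supp}(w)$. Its columns are therefore independent. As $A_I$ has rank $m$, this set extends to a basis $J\subseteq I$.

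Then $s^J=\hat s$, and every $j\in\mathrm{supp}(w)\setminus J$ has $\hat s_j>0$. Hence

$$w=\sum_{j\in\mathrm{supp}(w)\setminus J}(w_j\hat s_j)\,\frac{w^{(J,j)}}{s^J_j}\ \in\ (\hat s^T|w|)\,\Omega\ \subseteq\ (s^T|w|)\,\Omega,$$

which proves (2).

Now write $u=\sum\alpha_ww$ as in Lemma 3.1(c). Conformity gives $|u|=\sum\alpha_w|w|$, so (2) yields $u\in(s^T|u|)\,\Omega$. Finally,

$$s^T|u|\le\|Ds\|\,\|D^{-1}u\|=\sqrt{g\,c^Tu}.$$

For (b), fix a positive $s^0\in\mathcal S$ and let $t\downarrow0$. Put $s:=(1-t)s^J+ts^0$. Put $x_i:=1$ for $i\in J\cup\{j\}$ and $x_i:=t^2$ otherwise, and take $b:=Ax$. If this gives $b=0$, perturb $x$ slightly, which is harmless by continuity.

Then $g\to s^J_j$. The weights $d_i^{-2}=s_i/x_i$ tend to $0$ on $J$, to $s_j^J$ at $j$, and to infinity elsewhere. Since $\|D^{-1}u\|^2\le g$, the entry $u_j$ is bounded and $u_i\to0$ outside $J\cup\{j\}$. The entries outside $J$ determine $u$, so $u$ is bounded. Lemma 3.1(a) with $z=w^{(J,j)}$ now gives $u_j\to1$. Thus $u\to w^{(J,j)}$. □

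This gives our first main result.

**Theorem 4.2** *At every strictly feasible pair,*

$$\theta_c^2\|u\|^2+\theta_b^2\|v\|^2\le g^2 .$$

*In particular, $\pi\ge\min\{\theta_c,\theta_b\}\ge\min\{\xi_c,\xi_b\}/\bar\chi$. Moreover, for fixed $A$ and $c$,*

$$\inf_b\pi_c=\theta_c,$$

*where $b$ ranges over the nonzero right-hand sides for which $(P)$ is strictly feasible.*

**Proof.** Every point of $\Omega$ has norm at most $1/\theta_c$. So Theorem 4.1(a) gives $\theta_c^2\|u\|^2\le g\,c^Tu$, and in particular $\pi_c\ge\theta_c$. Adding the mirror inequality $\theta_b^2\|v\|^2\le g\,\bar x^Tv$ and using Lemma 3.1(b) proves the first claim. Theorem 4.1(b), applied to a pair that attains $\theta_c$, gives $\inf_b\pi_c\le\theta_c$. □

The gain over $\min\{\tau_c,\tau_b\}$ is unbounded. For $A=(1,1,1)$, $b=1$ and $c=(1+\epsilon,1,0)^T$ with $0<\epsilon\le1$, we have $\tau_c=\epsilon/\sqrt2$, while $\theta_c=1/\sqrt2$ and $\theta_b=1/\sqrt3$.

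The constant $\theta_c$ is also a distance to degeneracy, in the spirit of the condition number of Cheung and Cucker [2]. Call a vertex of $\mathcal S$ *degenerate* if it has more than $m$ zeros.

**Corollary 4.1** *If $\mathcal S$ has no degenerate vertex, then $\inf_b\pi_c$ is the distance from $c$ to the nearest cost vector whose dual feasible set has one.*

**Proof.** Recall that $s^J_j=c^Tw^{(J,j)}$. If $\|c'-c\|\le\theta_c$, every basis that is dual feasible for $c$ remains so for $c'$. For a suitable $c'$ at distance $\theta_c$, one of them becomes degenerate. If $\|c'-c\|<\theta_c$, none does.

It remains to rule out new vertices in the latter case. Let $s'$ be a vertex for $c'$, and let $x$ be the indicator vector of its zero set. Then $s'$ is the unique dual optimum for the data $(A,Ax,c')$. A primal and dual feasible basis for $(A,Ax,c)$ remains primal and dual feasible for $c'$, so it defines $s'$. □

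# 5 The smallest large variable measure on level sets

Let $[B,N]$ be the optimal partition. Thus $B$ consists of the indices that are positive in some primal optimum, and its complement $N$ of those that are positive in some dual optimum. Ye's measure is $\sigma:=\min\{\sigma_c,\sigma_b\}$, where

$$\sigma_c:=\min_{j\in N}\max\{s_j:s\text{ is optimal for }(D)\}.$$

For an optimal pair $(x^*,s^*)$, put $g_P:=x^Ts^*$ and $g_D:=s^Tx^*$. These are the optimality gaps of $x$ and $s$. They do not depend on the choice of the pair, and $g=g_P+g_D$. Choosing $s^*$ with $s_j^*\ge\sigma_c$ shows that

$$x_j\le g_P/\sigma_c\qquad(j\in N).\tag{3}$$

## 5.1 A characterization of $\pi$

We now fix $b$ as well. For $\hat s\in\mathcal S$, let

$$M_j(\hat s):=\max\{s_j:s\in\mathcal S,\ \bar x^Ts\le\bar x^T\hat s\}.$$

These numbers are coordinates of the max central path of Allamigeon, Dadush, Loho, Natura and Végh [1]. We evaluate them at vertices and define

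$$\psi_c:=\min\{M_j(\hat s):\hat s\text{ is a vertex of }\mathcal S,\ \hat s_j>0\},\qquad\psi:=\min\{\psi_c,\psi_b\}.$$

Restricting the minimum to optimal vertices gives exactly $\sigma_c$. Hence $\xi_c\le\psi_c\le\sigma_c$.

The next lemma extends the duality argument behind [4, Theorem 5.1] from the optimal level to every level.

**Lemma 5.1** *For every $\hat s\in\mathcal S$ and every $j$,*

$$M_j(\hat s)=\inf\{x^T\hat s/x_j:x\in\mathcal P,\ x>0\}.$$

**Proof.** Let $t$ be the infimum. If $s\in\mathcal S$ and $\bar x^Ts\le\bar x^T\hat s$, then $x_js_j\le x^Ts\le x^T\hat s$ for all $x\in\mathcal P$. So $M_j(\hat s)\le t$.

Conversely, $(\hat s-te_j)^Tx\ge0$ on $\mathcal P$, where $e_j$ is the $j$th unit vector. By linear programming duality there is a $y$ with $A^Ty\le\hat s-te_j$ and $b^Ty\ge0$. Then $s:=\hat s-A^Ty$ lies in $\mathcal S$ and satisfies $s_j\ge t$ and $\bar x^Ts\le\bar x^T\hat s$. □

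**Theorem 5.1** *We have*

$$\frac{\psi_c}{\sqrt n\,\bar\chi}\le\pi_c\le\psi_c,\qquad\text{and thus}\qquad\frac{\psi}{\sqrt{2n}\,\bar\chi}\le\pi\le\psi .$$

**Proof.** For the lower bound, let $(x,s)$ be strictly feasible. Write $s=\sum_\nu\lambda_\nu s^\nu+r$, a convex combination of vertices of $\mathcal S$ plus a recession direction $r\ge0$. The numbers $g_\nu:=x^Ts^\nu$ are positive, since $0\notin\mathcal S$. Their weighted harmonic mean satisfies

$$h:=\Big(\sum_\nu\lambda_\nu/g_\nu\Big)^{-1}\le\sum_\nu\lambda_\nu g_\nu\le g .$$

Reweight the vertices by putting $s':=h\sum_\nu(\lambda_\nu/g_\nu)s^\nu\in\mathcal S$. Whenever $s^\nu_j>0$, Lemma 5.1 gives $x_j/g_\nu\le1/\psi_c$. Therefore

$$0\le x_js'_j\le\frac h{\psi_c}\sum_\nu\lambda_\nu s^\nu_j\le\frac{g}{\psi_c}\,s_j .$$

This says that $\|D^2s'\|_\infty\le g/\psi_c$. By Lemmas 3.1(a) and 2.1(a),

$$\|u\|=\|Q_dD^2s'\|\le\sqrt n\,\bar\chi\,g/\psi_c.$$

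For the upper bound, fix a positive $x\in\mathcal P$ and a vertex $\hat s$ with zero set $I$. Let $s\to\hat s$ through positive points of $\mathcal S$. For $i\in I$, Lemma 3.1(b) gives $v_i^2\le gs_i/x_i\to0$. Since $v\in\mathcal R(A^T)$ and $A_I$ has rank $m$, it follows that $v\to0$. Then (1) gives

$$u_j\to x_j\qquad\text{whenever }\hat s_j>0.\tag{4}$$

So $\pi_c\le x^T\hat s/x_j$ for every such $j$, and Lemma 5.1 gives $\pi_c\le\psi_c$.

The bounds on $\pi$ follow because $\|(u,v)\|$ lies between $\max\{\|u\|,\|v\|\}$ and $\sqrt2$ times this maximum. □

When the optimum is nondegenerate, the optimal solution and $\bar\chi$ control the angle on the whole feasible region. The example after Theorem 4.2 shows that this is false for $\tau_c$.

**Corollary 5.1** *If $B$ is a basis and $x^*$ is the primal optimum, then*

$$\pi_c\ge\frac{\sigma_b\,\sigma_c}{\sqrt n\,\bar\chi^2\,\|x^*\|_\infty}.$$

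**Proof.** Let $s^*$ be the dual optimum and put $t:=\sigma_b\sigma_c/(\bar\chi\|x^*\|_\infty)\le\sigma_c/\bar\chi$. It suffices to show that $\psi_c\ge t$. Every $s\in c+\mathcal R(A^T)$ satisfies

$$\|s-s^*\|=\|A^TA_B^{-T}s_B\|\le\bar\chi\|s_B\|.$$

Let $\hat s$ be a vertex with $\hat s_j>0$. If $j\in N$, then $M_j(\hat s)\ge\sigma_c\ge t$.

If $j\in B$, then one of the at least $m$ zeros of $\hat s$ lies in $N$. So $\|\hat s_B\|\ge\sigma_c/\bar\chi$, and $\hat s^Tx^*\ge\sigma_b\sigma_c/\bar\chi$. The vector $s\in c+\mathcal R(A^T)$ with $s_B=te_j$ is within distance $\sigma_c$ of $s^*$, so it is feasible. It also satisfies $s^Tx^*\le\hat s^Tx^*$. Hence $M_j(\hat s)\ge t$. □

**Example 5.1** The factor $\bar\chi$ in Theorem 5.1 is needed. For $K\ge3$, minimize $h$ over the nonnegative vectors of the form

$$x=(h+Kz,\ h-Kz,\ 1+h+z,\ 2+h-z),\qquad h,z\in\mathbb R.$$

The dual vertices are $\frac12(1,1,0,0)$, which is optimal, and $\frac1{K+1}(1,0,0,K)$, $\frac1{K+1}(0,1,K,0)$ and $\frac12(0,0,1,1)$. Thus $\psi_c\ge\frac12$.

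The minimal vectors are the multiples of $(0,2K,K-1,K+1)$, $(2K,0,K+1,K-1)$, $(1-K,1+K,0,2)$ and $(1+K,1-K,2,0)$. Thus $K/2\le\bar\chi\le3K$.

Take $x=(1,1,2,3)$ and let $s\to\frac12(0,0,1,1)$. By (4), $(u_3,u_4)\to(2,3)$, so $u_2\to(K+5)/2$, while $g\to5/2$. Hence $\pi_c\le5/K\le30\,\psi_c/\bar\chi$.

## 5.2 Bounds in terms of $\sigma$ and centrality

We measure centrality by $\omega:=\min_jx_js_j/g$, which equals $1/n$ on the central path. Part (a) below is essentially the estimate of [14], with the constants made explicit. Part (b) shows that it is sharp. In particular, $\psi$ cannot be replaced by $\sigma$ in the lower bound of Theorem 5.1.

**Theorem 5.2**

*(a) At every strictly feasible pair, $g/\|u\|\ge\sigma_c\sqrt\omega/\bar\chi$.*

*(b) For every $K\ge1$ there is a $2\times4$ matrix $A$ with $K\le\bar\chi\le\sqrt6K$ and the following property. For every $\epsilon\in(0,\frac12]$, there are $b$ and $c$ for which $B$ is a basis and $\sigma_b=\sigma_c=1$, and a strictly feasible pair with*

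$$\omega=\frac{\epsilon^2}{4-\epsilon^2},\qquad\frac g{\|u\|}\le\frac{12\epsilon}K\le\frac{60\sqrt\omega}{\bar\chi}.$$

**Proof.** For (a), note that $c^Tz=0$ for every $z\in\mathcal N(A)$ supported in $B$. By Lemma 3.1(a), $u$ is then the unique minimizer of $\|D_B^{-1}z_B\|$ over $\{z\in\mathcal N(A):z_N=u_N\}$. It is therefore the limit, as $t\downarrow0$, of the minimizers over $\mathcal N(A)$ of the penalty function

$$\|D_B^{-1}z_B\|^2+t^{-2}\|z_N-u_N\|^2 .$$

These minimizers are oblique projections of $(0_B,u_N)$, so $\|u\|\le\bar\chi\|u_N\|$.

For $j\in N$, (3) gives $d_j=x_j/\sqrt{x_js_j}\le\sqrt g/(\sigma_c\sqrt\omega)$. Since $\|D^{-1}u\|\le\sqrt g$, we obtain $\|u_N\|\le g/(\sigma_c\sqrt\omega)$.

For (b), consider

$$\min\{(1+\epsilon)x_1+x_2:\ x_3=1+x_1+x_2,\ \ x_4=K(\epsilon^{-1}-1+x_1),\ \ x\ge0\}.$$

Its optimal pair is $x^*=(0,0,1,K(\epsilon^{-1}-1))$ and $s^*=(1+\epsilon,1,0,0)$, so $\sigma_b=\sigma_c=1$. The minimal vectors are the multiples of $(1,-1,0,K)$, $(0,1,1,0)$ and $(1,0,1,K)$. Lemma 2.1(a) gives $K^2\le\bar\chi^2\le2(K^2+2)\le6K^2$.

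Take the strictly feasible pair

$$x=(1,\,1,\,3,\,K/\epsilon),\qquad s=(\epsilon^2,\,\epsilon^2,\,1-\epsilon^2,\,\epsilon/K).$$

Then $g=4-\epsilon^2$ and $\omega=\epsilon^2/g$. Apply Lemma 3.1(a) to the first two minimal vectors, using $u_3=u_1+u_2$ and $u_4=Ku_1$. This gives

$$2u_1-u_2=1/\epsilon,\qquad(1-\epsilon^2)u_1+(1+2\epsilon^2)u_2=3 .$$

So $3(1+\epsilon^2)u_1=3+(1+2\epsilon^2)/\epsilon$, and $\|u\|\ge Ku_1\ge K/(3\epsilon)$. The last inequality of the statement follows from $\epsilon\le2\sqrt\omega$ and $24\sqrt6<60$. □

With $K=1$, this example also shows that the factor $\sigma_b/\|x^*\|_\infty$ in Corollary 5.1 has the right order.

## 5.3 The limiting angle

Let $F_P:=\{w\in\mathcal N(A):w_N\ge0\}$, and let $w_N^+$ be the largest entry of $w_N$. Put

$$\phi_c:=\min\{c^Tw:w\in\hat W_P\cap F_P\}.$$

For $w\in\hat W_P\cap F_P$, evaluating $c^Tw$ with a suitable dual optimum gives $c^Tw\ge\sigma_cw_N^+$, as in [4, Theorem 5.1]. Also $w_N\ne0$, so Lemma 2.1(a) gives $w_N^+\ge1/\bar\chi$. Thus

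$$\phi_c\ \ge\ \sigma_c\min\{w_N^+:w\in\hat W_P\cap F_P\}\ \ge\ \sigma_c/\bar\chi .\tag{5}$$

Theorem 5.3 of [4] concerns positive sequences with $d^k_B\to\bar d_B>0$ and $d^k_N\to0$. It asserts that the limit of $c^Tu(d^k)/\|u(d^k)\|$ is at least the middle term of (5) divided by $\sqrt{\bar\chi^2+1}$. Its proof takes $u(d^k)$ to lie eventually in $F_P$, which need not happen.

**Example 5.2** For $\epsilon>0$, consider

$$\min\{(1+\epsilon)x_1+x_2:\ x_1+x_2-x_3=0,\ \ x_4=1,\ \ x\ge0\}.$$

Here $B=\{4\}$ and $\bar\chi=\sqrt3$. The dual optima are $(1+\epsilon-y,1-y,y,0)$ for $0\le y\le1$, so $\sigma_c=1$. The set $\hat W_P\cap F_P$ consists of $(1,0,1,0)/\sqrt2$ and $(0,1,1,0)/\sqrt2$. The asserted lower bound is thus $1/(2\sqrt2)$.

For $d=(t,t,t^2,1)$, however,

$$u(d)=t^2\,(1+\epsilon-\lambda,\ 1-\lambda,\ t^2\lambda,\ 0),\qquad\lambda=\frac{2+\epsilon}{2+t^2}.$$

As $t\downarrow0$, we get $c^Tu(d)/\|u(d)\|\to\epsilon/\sqrt2$. So no positive bound depending only on $A$, $B$ and $\sigma$ holds for all such sequences. These scalings are allowed by the statement in [4], but they are not feasible points of $(P)$.

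For primal-dual scalings a bound does hold, even for sequences that lose all centrality and approach the boundary of the optimal faces.

**Theorem 5.3** *Consider any sequence of strictly feasible pairs with $g\to0$.*

*(a) We have*

$$\liminf\frac{c^Tu}{\|u\|}\ge\frac{\sigma_c}{\sqrt{|N|}\,\bar\chi}\qquad\text{and}\qquad\liminf\frac g{\|(u,v)\|}\ge\frac\sigma{\sqrt n\,\bar\chi}.$$

*(b) If the entries of $s_N$ stay bounded away from zero, then $\liminf c^Tu/\|u\|\ge\phi_c$. If $B$ is a basis, some such sequence attains equality.*

**Proof.** The sequence is bounded. Pass to a subsequence along which $c^Tu/\|u\|$ tends to its lower limit and $s$ tends to a dual optimum $\tilde s$.

We first attach an optimal pair to each $(x,s)$. Write $s=\sum_\nu\lambda_\nu s^\nu+r$ as in the proof of Theorem 5.1. The linear function $g_D$ is positive on nonoptimal vertices. Since the optimal set is bounded, it is also positive on nonzero recession directions. So the total weight of the nonoptimal vertices is $O(g_D)$, and so is $\|r\|$.

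Normalizing the weights of the optimal vertices gives a dual optimum $s^*$. The same construction for $x$ gives a primal optimum $x^*$. They satisfy

$$s^*\le(1+o(1))s,\qquad\|s-s^*\|=O(g_D),\qquad x^*\le(1+o(1))x,\qquad\|x-x^*\|=O(g_P).\tag{6}$$

As is usual in local analyses, we compare $(u,v)$ with $p:=x-x^*$ and $q:=s-s^*$. By (6), eventually $|p|\le x$ and $|q|\le s$. Combining $(x_j-p_j)(s_j-q_j)=0$ with (1) gives

$$s_j(p_j-u_j)+x_j(q_j-v_j)=p_jq_j .$$

Divide by $\sqrt{x_js_j}$ and use the orthogonality of $D^{-1}(p-u)$ and $D(q-v)$. We obtain

$$\|D^{-1}(p-u)\|^2\le\sum_j\frac{p_j^2q_j^2}{x_js_j}\le\sum_j|p_jq_j|=O(g_Pg_D).$$

If $\tilde s_j>0$, then $j\in N$. So $p_j=x_j$, and $d_j^2=O(g_P)$ by (3). Hence

$$u_j=x_j+O(g_P\sqrt{g_D})\qquad\text{whenever }\tilde s_j>0.\tag{7}$$

In particular, $c^Tu=\tilde s^Tu=(1+o(1))g_P$. On the other hand, Lemma 3.1(a), (6) and (3) give

$$\|u\|\le\bar\chi\|D^2s^*\|\le(1+o(1))\,\bar\chi\|x_N\|\le(1+o(1))\,\bar\chi\sqrt{|N|}\,g_P/\sigma_c .$$

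This proves the first inequality of (a). The second follows from the first, its mirror image, and $g=c^Tu+\bar x^Tv$.

In (b) we have $\tilde s_N>0$, so (7) gives $u_j\ge-o(g_P)$ for all $j\in N$. Write $u=\sum\alpha_ww$ as in Lemma 3.1(c). If some $w\notin F_P$ occurs, then $w_j<0$ for some $j\in N$. Conformity gives $\alpha_w|w_j|\le-u_j$, so $\alpha_w=o(g_P)$. As $\hat W_P$ is finite,

$$\|u\|\le\sum_{w\in F_P}\alpha_w+o(g_P)\le\frac{c^Tu}{\phi_c}+o(g_P).$$

Together with $c^Tu=(1+o(1))g_P$, this proves the bound.

If $B$ is a basis, the optimal pair is unique and $u$ is determined by $u_N$. Then (7) gives $u=x-x^*+o(g_P)$. To attain equality, let $x\to x^*$ with the direction of $x-x^*$ tending to a vector that attains $\phi_c$. □

By (5), part (b) gives the dimension-free bound $\sigma_c/\bar\chi$. Our last result shows that a further factor $\sqrt n$ can be lost at the boundary of the dual optimal face.

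**Theorem 5.4** *For every $n=4k$ and every $K\ge\sqrt n$, there is an instance with $n$ variables, $\sigma_c\ge\sigma_b=1$ and $K\le\bar\chi\le K\sqrt n$, and a sequence of strictly feasible pairs with $g\to0$, such that*

$$\limsup\frac g{\|u\|}\le\frac{20}{\sqrt n\,\bar\chi}.$$

*Hence both bounds of Theorem 5.3(a) are sharp up to an absolute constant.*

**Proof.** The variables are $p\in\mathbb R^{2k}$, $q\in\mathbb R^{2k-1}$ and $y\in\mathbb R$, all nonnegative. The problem is

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_ic_ip_i:=p_1+\frac1k\sum_{i\text{ odd}}p_i\\[8pt]
\text{subject to}&q_i=p_i-p_{i+1}\qquad(1\le i<2k),\\[2pt]
&y=1+K(p_1-p_2+p_3-\dots-p_{2k}).
\end{array}
$$

Feasibility means $p_1\ge\dots\ge p_{2k}\ge0$. The unique optimum has $p=0$, $q=0$ and $y=1$, so $B=\{y\}$ and $\sigma_b=1$. Every other variable is at most $p_1\le g_P$. Lemma 5.1, applied to a dual optimum, gives $\sigma_c\ge1$.

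To bound $\bar\chi$, first replace $K$ by $1$. After sign changes of rows and columns, the coefficient matrix of $p$ has the rows $e_i+e_{i+1}$ and a row of ones. It has consecutive ones in each row, so it is totally unimodular. Thus every minimal vector is a multiple of a $\{0,\pm1\}$ vector.

Restoring $K$ multiplies the $y$-entry of each minimal vector by $K$. So every $w^{(J,j)}$ has squared norm at most $n+K^2\le2K^2$. As $W_J$ has $n/2$ columns, $\bar\chi\le K\sqrt n$. The basis formed by $q$ and $y$ shows that $\bar\chi\ge K$.

Fix $2\ge\hat p_1>\dots>\hat p_{2k}\ge1$ and let $t\downarrow0$. Let $x$ be the strictly feasible point with $p=t\hat p$. Set $s_y:=t/K$ and $s_{q_i}:=t^2$. The dual equations then determine

$$s_{p_i}=c_i-t+O(t^2)\quad(i\text{ odd}),\qquad s_{p_i}=t+O(t^2)\quad(i\text{ even}).$$

So $s>0$ for small $t$, and $g=t\sum_ic_i\hat p_i+t/K\le5t$.

The weights $s_{q_i}/q_i$ and $s_y/y$ are $O(t)$. Apply Lemma 3.1(a) to the vector of $\mathcal N(A)$ whose $p$-part is $e_i$. This gives

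$$\frac{s_{p_i}}{t\hat p_i}\,u_{p_i}=c_i+O(t\|u\|).$$

Hence $u_{p_i}=t\hat p_i+O(t^2+t^2\|u\|)$ for odd $i$, and $u_{p_i}=O(t\|u\|)$ for even $i$. Since $u$ is a linear function of its $p$-part, it follows that $\|u\|=O(t)$. Therefore

$$u_y=Kt\sum_{i\text{ odd}}\hat p_i+O(t^2)\ge Kkt-O(t^2).$$

We conclude that

$$\limsup\frac g{\|u\|}\le\frac5{Kk}=\frac{20}{Kn}\le\frac{20}{\sqrt n\,\bar\chi}.$$

The last assertion of the theorem follows from $c^Tu\le g$ and $\|u\|\le\|(u,v)\|$. □

We have not determined whether the factor $\sqrt n$ is also needed in Theorem 5.1.

# Appendix

Let the rows of $Z$ form a basis of $\mathcal N(A)$. Then $(D)$ is the standard-form problem

$$\min\{\bar x^Ts:Zs=Zc,\ s\ge0\},$$

and its set of dual slacks is $\mathcal P$. The data $(Z,Zc,\bar x)$ satisfy our standing assumptions. Passing to them exchanges $x$ with $s$, $u$ with $v$, and $B$ with $N$. By Lemma 2.1(b), it leaves $\bar\chi$ unchanged.

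Each quantity with subscript $b$ is the corresponding quantity with subscript $c$ for these data. For example, $\theta_b$ is the least ratio of a positive entry of a basic feasible solution $A_J^{-1}b$ to the norm of the corresponding row of $A_J^{-1}A$. Every statement proved for $u$ therefore has a mirror image for $v$.
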